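\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\gre}{\textsc{MaxMinGreedy}}
\newcommand{\usum}{u_{\mathrm{sum}}}

\title{Scheduling with Time-Dependent Utilities:\\
Short Proofs of Greedy Optimality and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nicosia, Pacifici and Pferschy studied single-machine scheduling where each
job has a utility that is non-increasing in its completion time. We give
short proofs of their two principal theorems. The first states that, without
release dates or deadlines, a greedy rule maximizes the minimum utility.
We prove it by one chain of three inequalities, with no induction or exchange
of jobs. The second states that maximizing the total utility of the on-time
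jobs, with at most $k$ jobs late, is strongly NP-hard for linear utilities.
We prove it for every fixed $k\ge0$ from one identity: in our instances, the
total utility of a feasible schedule is a constant minus the total earliness
of certain unit jobs. The same construction gives their hardness results for
release dates and for rescheduling with an aggregate bound on disruption.
\end{abstract}

\section{Introduction}

When several agents share a machine and each prefers to be served early, a
schedule can be judged by its fairness, that is, the utility of the worst-off
agent, or by its efficiency, that is, the sum of all utilities. Within the
field of multi-agent scheduling \citep[see, e.g.,][]{ampp}, both criteria
were recently analyzed by \citet{npp} for agents owning one job each. We
refer to their paper as NPP.

NPP do not single out one main theorem, so we treat the principal result for
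each criterion. For fairness, this is the optimality of a greedy algorithm
(their Theorem~2), on which their later sections rely. For efficiency, it is
strong NP-hardness under a bound on the number of late jobs (their
Theorem~13), which includes the classical problem of minimizing total
weighted completion time subject to deadlines. The theorems are known, and
the contribution of this note lies in the proofs:
\begin{itemize}
\item We prove the greedy theorem by inspecting a single iteration of the
algorithm.
\item We prove the hardness theorem directly from \textsc{3-Partition}. One
identity replaces the block-by-block evaluation of the objective and the
separate analyses of yes- and no-instances. This is our main simplification.
\item With small changes of the data, the same reduction proves five more
hardness theorems of NPP in a few lines each.
\end{itemize}
Section~\ref{sec:problem} defines the problems and indicates where each one
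is treated.

\section{Related literature}

We first discuss proofs of the greedy rule and then turn to reductions for
weighted completion times.

With utilities read as negative costs, the greedy algorithm is the
least-cost-last rule of \citet{lawler}. NPP prove it correct by moving a job
to the end of an optimal schedule and recursing. The proof in
\citet[Theorem~3.3]{elements} combines two lower bounds on the optimal cost
and also recurses. \citet{bf} extended the rule to antimatroids, and
\citet[Theorem~6.4]{kl} related its value to an extremal set, arguing with a
shortest counterexample. The idea that we use is to find the first or last
element of a bottleneck set in a competing order. It occurs in their argument
and is familiar from smallest-last orderings of graphs \citep{mb}. We claim
no novelty for this idea, which we only reduce to a direct form for
scheduling.

On the hardness side, cutting the time axis into equal intervals by unit
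jobs is a device of \citet{gj}, and weights equal to processing times appear
in \citet{lrb}. Observation~\ref{obs:pairs} below is also classical
\citep[see, e.g.,][]{queyranne}. \citet{ncy} proved strong NP-hardness of a
two-agent problem, which already implies the case $k=0$ of the hardness
theorem, and \citet{hhs} proved W[1]-hardness in the number of jobs with a
nontrivial deadline. We cite these two papers for their results and have not
compared their proofs with ours.

The closest arguments known to us are that of NPP, from whom we take the
padding by $k$ necessarily late jobs, and that of
\citet[Theorem~1]{hkstw}, who obtain ordinary NP-hardness with one unit
separator job. Our instances are of the same kind as theirs. Both papers use
the fact that the non-separator jobs, taken alone, cost the same in every
order, and then add up the delays that the separators cause to them. We apply
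the invariance to \emph{all} jobs, separators included, so that no delays
remain to be counted.

\section{Problem statement}\label{sec:problem}

A set $J=\{1,\dots,n\}$ of jobs is processed without preemption on one
machine, available from time $0$. Job $j$ has a processing time $p_j>0$ and a
non-increasing utility function $u_j$, which can be evaluated in constant
time. A utility is \emph{linear} if $u_j(C)=b_j-a_jC$ with $a_j\ge0$. We
write $p(S)=\sum_{j\in S}p_j$ and $P=p(J)$.

In a schedule $\sigma$, job $j$ completes at time $C_j=C_j(\sigma)$ and
receives $u_j(\sigma)=u_j(C_j)$. The two objectives, both to be maximized,
are
\[
u_{\min}(\sigma)=\min_{j\in J}u_j(\sigma),
\qquad
\usum(\sigma)=\sum_{j\in J}u_j(\sigma).
\]
A schedule is \emph{compact} if its jobs fill $[0,P]$. NPP consider
semi-active schedules, in which every job starts as early as the sequence
permits. Our bounds hold with arbitrary idle time and the schedules that we
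construct are compact, so this restriction makes no difference.

\subsection{Problem variants}

The fair problem without further constraints is denoted by
$1|u_j|u_{\min}$. If release dates are given, job $j$ cannot start before
$r_j$. If due dates are given, job $j$ is \emph{late} when $C_j>d_j$. The
constraint $\sum U_j\le k$ allows at most $k$ late jobs, which are discarded
and contribute no utility.

In the rescheduling problem $1|\mathit{resch},\sum\delta_j\ge0|u_{n+1}$, we
are given the greedy schedule $\sigma_F$ of $n$ jobs, a new job $n+1$ and a
compensation budget $R$. We seek a schedule $\sigma$ of all jobs that
maximizes $u_{n+1}(\sigma)$, provided that the budget covers the total loss
of the original jobs:
$\sum_{j=1}^n\bigl(u_j(\sigma_F)-u_j(\sigma)\bigr)\le R$.

\subsection{Summary of contributions}

Table~\ref{tab:summary} lists the results proved here. The only external
facts that we use are the NP-hardness of \textsc{Partition} and the strong
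NP-hardness of \textsc{3-Partition}.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Problem & Result & In NPP & Here\\
\midrule
$1|u_j|u_{\min}$ & greedy, $O(n^2)$ & Thm.~2 & Thm.~\ref{th:greedy}\\
$1|\sum U_j\le k,u_j|\sum u_j$ & strongly NP-hard & Thm.~13 &
  Thm.~\ref{th:due}\\
$1|r_j,u_j|f$ & strongly NP-hard & Thms.~3, 5 & Thm.~\ref{th:release}\\
$1|r_j,u_j|f$, one $r_j>0$ & NP-hard & Thms.~4, 6 & Thm.~\ref{th:release}\\
$1|\mathit{resch},\sum\delta_j\ge0|u_{n+1}$ & NP-hard & Thm.~15 &
  Thm.~\ref{th:resch}\\
\bottomrule
\end{tabular}
\caption{Results proved in this note. Here $f\in\{u_{\min},\sum u_j\}$, and
all hardness results hold for linear utilities.}
\label{tab:summary}
\end{table}

\section{Problems with fixed parameters}

\subsection{Greedy-type algorithm}

Algorithm \gre\ builds a schedule from right to left. It starts with $S=J$.
While $S\neq\emptyset$, it selects a job $j\in S$ with largest $u_j(p(S))$,
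lets it complete at time $p(S)$, and removes it from $S$. Ties are broken
arbitrarily.

\begin{theorem}\label{th:greedy}
For arbitrary non-increasing utilities, \gre\ solves $1|u_j|u_{\min}$ in
$O(n^2)$ time.
\end{theorem}

\begin{proof}
Let $j$ be a worst-off job in the greedy schedule $\sigma_F$, and let $S$ be
the set from which it was selected. In any schedule $\sigma$, the job
$i\in S$ that finishes last has $C_i(\sigma)\ge p(S)$. By monotonicity and
the choice of $j$,
\[
u_{\min}(\sigma)\le u_i(C_i(\sigma))\le u_i(p(S))\le u_j(p(S))
=u_{\min}(\sigma_F).
\]
Each of the $n$ iterations takes $O(n)$ time.
\end{proof}

\subsection{Due dates}\label{sec:due}

We now turn to total utility, starting with a simple count.

\begin{observation}\label{obs:pairs}
Let $K=\sum_{i<j}p_ip_j$. Every schedule satisfies
$\sum_{j\in J}p_j(P-C_j)\le K$, with equality if and only if it is compact.
\end{observation}

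\begin{proof}
In a compact schedule, $P-C_j$ is the total length of the jobs after $j$, so
each pair of jobs contributes its product exactly once. Inserting idle time
before a job strictly decreases the sum.
\end{proof}

\begin{theorem}\label{th:due}
For every fixed $k\ge0$, problem
$1|\sum U_j\le k,\,u_j=b_j-a_jC_j|\sum u_j$ is strongly NP-hard.
\end{theorem}

\begin{proof}
Given positive integers $w_1,\dots,w_q$ with sum $mT$, where $m$ and $T$ are
integers and $2\le m\le q$, it is strongly NP-hard to decide whether they
can be split into $m$ groups of sum $T$. Indeed, this includes
\textsc{3-Partition} \citep{gj}.

Create $q$ \emph{items} and a set $Z$ of $m-1$ \emph{separators}, of total
length $P=mT+m-1$, as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
job & processing time & due date & utility\\
\midrule
item $j$ & $w_j$ & $P$ & $p_j(P-C_j)$\\
$i$-th separator $z$ & $1$ & $d_z=i(T+1)$ & $P-d_z$\\
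\bottomrule
\end{tabular}
\end{center}
Call a schedule \emph{balanced} if it is compact and $C_z=d_z$ for all
$z\in Z$. Separators in these positions leave exactly $m$ free intervals of
length $T$ in $[0,P]$. Hence a balanced schedule exists if and only if the
required split exists. A balanced schedule has no late job.

Let $k=0$. A feasible schedule ends by time $P$, so it is compact. The
utility of a separator equals $p_z(P-C_z)-(d_z-C_z)$, and therefore
Observation~\ref{obs:pairs} gives
\begin{equation}\label{eq:key}
\usum(\sigma)=K-\sum_{z\in Z}(d_z-C_z).
\end{equation}
Every term $d_z-C_z$ is nonnegative. Thus a feasible schedule has total
utility at least $K$ if and only if it is balanced. All data, including $K$,
are integers between $0$ and $P^2$, which proves strong NP-hardness.

For $k>0$, keep these data and add $k$ unit jobs with due date $0$ and
utility $0$. They are always late, so all other jobs must be on time, and we
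are back in the case $k=0$.
\end{proof}

The proof in NPP divides the items into blocks between consecutive
separators and expands the objective in terms of the block lengths. It then
evaluates this expression for a yes-instance and argues that, in a
no-instance, a short block cannot be compensated later.
Equation~\eqref{eq:key} replaces all four steps, and it holds in whatever
order the separators are processed.

\subsection{Release dates}

In Section~\ref{sec:due}, the objective pushes each separator to the right
against its due date. Giving the separators slope $a_z=2$ instead of $a_z=0$
pushes them to the left, where release dates can stop them. This leads to
the following result, which is proved in the Appendix.

\begin{theorem}\label{th:release}
With linear utilities, both $1|r_j,u_j|\sum u_j$ and $1|r_j,u_j|u_{\min}$
are strongly NP-hard. Both remain NP-hard when only one release date is
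nonzero.
\end{theorem}

\section{Rescheduling for a new agent}

For $m=2$ there is a single separator, which can play the part of the new
job. The budget then takes over the role of its release date. The proof is
again in the Appendix.

\begin{theorem}\label{th:resch}
With linear utilities, $1|\mathit{resch},\sum\delta_j\ge0|u_{n+1}$ is
NP-hard, even if the new job has unit length.
\end{theorem}

\section{Conclusions}

Both principal theorems of NPP follow from a bound that is valid for every
feasible schedule, so no schedule ever has to be rearranged. For fairness,
the bound comes from one set of jobs met by the greedy algorithm. For
efficiency, it comes from counting pairs of jobs, and the resulting
construction covers six hardness theorems of NPP. We have not revisited their
other polynomial and pseudopolynomial algorithms, or their hardness result
for rescheduling with individual guarantees.

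\section*{Appendix}

Both proofs use the jobs and the item utilities from the proof of
Theorem~\ref{th:due}. No due dates are imposed, but the numbers $d_z$ and the
notion of a balanced schedule are kept. For $m=2$, the splitting problem is
\textsc{Partition}, which is NP-hard \citep{gj}.

\subsection*{Proof of Theorem~\ref{th:release}}
\begin{quote}\itshape
With linear utilities, both $1|r_j,u_j|\sum u_j$ and $1|r_j,u_j|u_{\min}$
are strongly NP-hard. Both remain NP-hard when only one release date is
nonzero.
\end{quote}

Release the items at time $0$ and each separator $z$ at time $d_z-1$. Then
every feasible schedule has $C_z\ge d_z$, and every balanced schedule is
feasible.

For total utility, set $u_z=(P-C_z)-(C_z-d_z)$. Then
\[
\usum(\sigma)=\sum_{j\in J}p_j(P-C_j)-\sum_{z\in Z}(C_z-d_z).
\]
By Observation~\ref{obs:pairs}, this is at least $K$ if and only if $\sigma$
is balanced.

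For minimum utility, set $u_z=d_z-C_z$. Then $u_{\min}(\sigma)\ge0$ if and
only if all items complete by time $P$ and $C_z=d_z$ for all $z$, that is,
if and only if $\sigma$ is balanced. This case is the reduction of
\citet{gj} for sequencing within intervals.

In both cases all numbers are $O(P^2)$, and for $m=2$ only one release date
is nonzero. To obtain nonnegative utilities, as NPP assume, add $P^2$ to
every utility and shift the thresholds accordingly. This suffices because
semi-active schedules end by time $2P$, and $P\ge3$. \qed

\subsection*{Proof of Theorem~\ref{th:resch}}
\begin{quote}\itshape
With linear utilities, $1|\mathit{resch},\sum\delta_j\ge0|u_{n+1}$ is
NP-hard, even if the new job has unit length.
\end{quote}

Let $m=2$, so that $P=2T+1$. The items are the original jobs, the separator
$z$ is the new job with $u_z=P-C_z$, and the budget is $R=T$.

Appending $z$ to $\sigma_F$ gives a compact schedule in which $u_z=0$. By
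Observation~\ref{obs:pairs}, the items therefore have total utility $K$ in
$\sigma_F$. By the same observation, their total loss in any new schedule
$\sigma$ is at least $u_z(\sigma)$, with equality if and only if $\sigma$ is
compact. Hence $\sigma$ respects the budget and has $u_z(\sigma)\ge T$ if and
only if it is compact and $u_z(\sigma)=T$. The last equation means
$C_z=T+1=d_z$, so these are exactly the balanced schedules. \qed

\end{document}
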